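# The Computational Price of the Horizon in Inverse Reinforcement Learning: Cryptographic Hardness and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) explains an expert's behavior by a reward for which that behavior is soft-optimal. With $d$ linear reward features and $n$ demonstrations, likelihood methods learn the expert's trajectory distribution at rate $\widetilde{\mathcal O}(d/n)$, with only logarithmic dependence on the horizon $H$. Under stochastic dynamics the likelihood is nonconcave, and it has been open whether a tractable algorithm can be statistically optimal. We show that in the minimax sense none can, under a standard cryptographic assumption. Under the subexponential form of the assumption, the best rate attainable in polynomial time is $\min\{1,dH/n\}$ up to logarithmic factors, for bounded rewards and unit temperature. The lower bound holds for a known tabular environment with a single layer of random transitions, and for improper and interactive learners. Even a learner that can restart the expert at any state needs about $dH$ episodes. The matching upper bound is unconditional, returns a reward, and needs no coverage or identifiability condition.

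## 1 Introduction

We study how many demonstrations are needed to imitate an expert who optimizes an unknown reward in a known environment. The usual model is the entropy-regularized expert of maximum causal entropy IRL (Ziebart et al., 2010), known in econometrics as dynamic logit choice (Rust, 1987).

If the reward has $d$ parameters, so does the expert's policy. Foster et al. (2024) show that maximum likelihood learns a trajectory distribution at a rate governed by the size of the policy class alone. Statistically, therefore, a long horizon costs almost nothing.

With deterministic transitions the log-likelihood is concave in the reward, and this rate is attained by convex optimization. With stochastic transitions only its expectation is concave. Schlaginhaufen and Kamgarpour (2026) prove fast rates for a convex min-max estimator. They leave open whether, under stochastic dynamics, any algorithm is both statistically optimal and computationally tractable.

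### 1.1 Challenges

A lower bound must overcome two facts: planning is easy, and the population problem is convex. Any hardness must come from sampling noise, and it must survive when the learner questions the expert at states of its own choice. An upper bound faces the opposite difficulty. The natural convex objective uses empirical feature counts, whose transition noise does not shrink as the estimate improves.

This leads to three questions:

*(i) Can a polynomial-time learner attain the horizon-free rate?*

*(ii) If not, does interaction with the expert help?*

*(iii) What is the best rate attainable in polynomial time?*

We answer all three. Below, $\beta$ is the inverse temperature and $B=\beta H$.

### 1.2 Contributions

- Assuming pseudorandom functions computable by branching programs, every polynomial-time learner has squared Hellinger risk at least about $\min\{1,dB/n\}$ (Theorem 2). The risk without a time limit is $\mathcal O(d\log(Bn)/n)$. One environment exhibits this gap at all polynomial sample sizes beyond $dB$.
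- The bound holds when the learner steers each episode and sees an expert action at every step. If it can also choose the starting state, it still needs about $dB$ episodes to reach constant risk.
- We give a polynomial-time algorithm that reaches KL error $\varepsilon$ from $\widetilde{\mathcal O}(dB/\varepsilon)$ passive demonstrations (Theorem 3). The two bounds match in $d$, $\beta$, $H$ and $n$ simultaneously.

## 2 Related Work

### 2.1 Likelihood-Based IRL

The expected log-likelihood is a linear function of the reward minus the optimal soft value. This identity goes back to Ziebart et al. (2010) and underlies the maximum likelihood IRL analyses of Zeng et al. (2022) and Zhang et al. (2025). Our upper bound needs it, and we reprove it as Lemma 1. The closest work is Schlaginhaufen and Kamgarpour (2026), who show that the empirical likelihood and min-max objectives differ under stochastic dynamics. Their optimality result concerns deterministic dynamics. For a fixed identified model and $n\to\infty$, sequential pseudo-likelihood estimators are efficient (Aguirregabiria and Mira, 2002). Our lower bound is non-asymptotic and is consistent with this.

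### 2.2 The Horizon in Imitation Learning

Foster et al. (2024) obtain horizon-free guarantees given an oracle that maximizes the likelihood. Rohatgi et al. (2025) prove a computational barrier in the horizon for misspecified autoregressive models. Our model is well specified. Kane et al. (2022) prove a computational-statistical gap for reinforcement learning with exponentially many states. Our environment is given as an explicit table.

### 2.3 Techniques

Combining pseudorandom labels with rare examples that reveal the key is an idea from computational sample complexity (Decatur et al., 1999; see also Servedio, 2000). We realize it through the incentives of a soft-optimal expert with bounded linear rewards, and we hide the revealing states from a learner who can query any state.

Our algorithm extrapolates a linear function from a few points. An optimal design amplifies errors by $\sqrt d$ (Kiefer and Wolfowitz, 1960; Lattimore et al., 2020), but finding one requires maximizing a quadratic over a convex body. Barycentric spanners (Awerbuch and Kleinberg, 2008) are tractable but amplify errors by $d$. We enlarge a spanner along random directions drawn from an estimate of the noise covariance, in the spirit of linear Thompson sampling (Agrawal and Goyal, 2013).

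## 3 Preliminaries

A Markov decision process (MDP) has finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, an initial distribution $\mu_0$, a transition kernel $P$, and features $\phi(s,a)\in\mathbb R^d$. All are given to the learner as tables of rational numbers. Rewards are $r_\theta=\langle\theta,\phi\rangle$, with parameter set
$$\Theta=\{\theta:\ |r_\theta(s,a)|\le1\text{ for all }s,a\}.$$
We discard linearly dependent features, so $\Theta$ is a bounded polytope with nonempty interior.

### 3.1 Entropy-Regularized Reinforcement Learning

Fix an integer $\beta\ge1$ and let $B=\beta H$. With $V_\theta=0$ after layer $H$, define
$$Q_\theta(s,a)=\beta r_\theta(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V_\theta(s'),\qquad V_\theta(s)=\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q_\theta(s,a)}\Big).$$
The soft-optimal policy is $\pi_\theta(a|s)=e^{Q_\theta(s,a)-V_\theta(s)}/|\mathcal A|$. The factor $1/|\mathcal A|$ does not affect the policy, and it gives $|Q_\theta|,|V_\theta|\le B$ on $\Theta$. By backward induction, $V_\theta(s)$ is convex in $\theta$. Write $V(\theta)=\mathbb E_{s\sim\mu_0}V_\theta(s)$, and let $\mathbb P_\theta$ be the trajectory distribution of $\pi_\theta$.

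### 3.2 Problem Formulation

The expert follows $\pi_{\theta^*}$ for an unknown $\theta^*\in\Theta$. A learner uses $n$ episodes, with one of three increasingly powerful kinds of access.

- **Passive:** it receives independent trajectories from $\mathbb P_{\theta^*}$.
- **Interactive:** episodes start from $\mu_0$. At each visited state the learner sees a fresh expert action and then executes any action it likes.
- **Restarting:** it is interactive and also chooses the first state of each episode, in any layer.

The learner outputs a policy, given as a randomized circuit that may use the history. With $\widehat{\mathbb P}$ denoting its trajectory distribution, the loss is
$$\mathrm{Hel}^2(\mathbb P_{\theta^*},\widehat{\mathbb P})=\sum_\tau\Big(\sqrt{\mathbb P_{\theta^*}(\tau)}-\sqrt{\widehat{\mathbb P}(\tau)}\Big)^2\le\min\{2,\ \mathrm{KL}(\mathbb P_{\theta^*}\|\widehat{\mathbb P})\}.$$
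We prove lower bounds for $\mathrm{Hel}^2$ and upper bounds for KL. A learner is *efficient* if its running time is polynomial in $n$, $\beta$ and the size of the tables.

## 4 Proposed Algorithm

### 4.1 A Convex Model of the Likelihood

Let $\ell(\theta;\tau)=\sum_h\log\pi_\theta(a_h|s_h)$, $f(\theta)=\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)$ and $w^*=\beta\,\mathbb E\sum_h\phi(s_h,a_h)$. Expectations over trajectories are under the expert. Lemma 1 shows that
$$f(\theta)=V(\theta)-V(\theta^*)-\langle\theta-\theta^*,w^*\rangle.\tag{1}$$
Since $V$ is known, it suffices to estimate $w^*$. By (1),
$$\langle v,w^*\rangle=V(\theta+v)-V(\theta)+\mathbb E[\ell(\theta+v;\tau)-\ell(\theta;\tau)].\tag{2}$$
The likelihood difference in (2) has small variance when both parameters are nearly optimal. Algorithm 1 therefore measures $w^*$ inside a sublevel set of its current convex model, and halves the level in each phase. It evaluates the empirical likelihood but never optimizes it.

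**Algorithm 1: IRL by Likelihood Interpolation**

*Input:* $\varepsilon,\delta\in(0,1)$. Set $T=\lceil\log_2(4B/\varepsilon)\rceil$, $\varepsilon_t=4B\,2^{-t}$ and $w_0=0$. For $t=0,\dots,T$:

1. **Reward update.** Let $\theta_t$ minimize $\widehat f_t(\theta)=V(\theta)-\langle\theta,w_t\rangle$ over $\Theta$. If $t=T$, return $\theta_T$.
2. **Localization.** Let $C_t=\{v:\theta_t+v\in\Theta,\ \widehat f_t(\theta_t+v)\le\widehat f_t(\theta_t)+3\varepsilon_t\}$.
3. **Estimation.** Obtain $w_{t+1}$ from Algorithm 2.

### 4.2 Estimating the Linear Term

In phase $t$, set
$$D=\lceil4d\log_2(8d)\rceil,\quad p=1+\lfloor\log_2D\rfloor,\quad\delta'=\frac{\delta}{4DT},\quad\nu=\Big\lceil8\log\frac1{\delta'}\Big\rceil,$$
$$\sigma^2=448B\varepsilon_t,\quad R=64B\log\frac{2^{14}BD}{\varepsilon_t},\quad\xi=\frac{\varepsilon_t}{48},$$
$$b=\Big\lceil\frac{16R^2}{\sigma^2}\log\frac{2D}{\delta'}\Big\rceil,\quad n'=\max\big\{Db,\ \lceil pD(244\sigma/\xi)^2\rceil\big\}.$$
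Given points $v_1,\dots,v_k\in C_t$ that span $\mathbb R^d$, define
$$\Lambda_k=\sum_{j\le k}v_jv_j^\top,\qquad c_k(v)=(v_j^\top\Lambda_k^{-1}v)_{j\le k},\qquad\|\zeta\|_{(k)}=\max_{v\in C_t}|\langle c_k(v),\zeta\rangle|.$$
The vector $c_k(v)$ holds the least-norm coefficients expressing $v$ through the $v_j$, and $\|c_k(v)\|_2^2=v^\top\Lambda_k^{-1}v$. Let $Y_j(\tau)$ be $\ell(\theta_t+v_j;\tau)-\ell(\theta_t;\tau)$ clipped to $[-R,R]$, and let $Y_I=(Y_j)_{j\in I}$. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$.

**Algorithm 2: Noise-Adapted Design**

1. **Initialization.** Set $k=d$. Find $v_1,\dots,v_d\in C_t$ such that every $v\in C_t$ is a combination of them with coefficients in $[-2,2]$.
2. **Noise estimation.** Split $\{1,\dots,k\}$ into at most $p$ dyadic intervals. For each interval $I$ not met before in this phase, draw $|I|b$ fresh trajectories and store $\Sigma_I$, the average of $Y_IY_I^\top$ plus $\sigma^2\mathrm{Id}$. Let $\Sigma$ be block diagonal with the blocks $\Sigma_I$ of the current split.
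3. **Random test.** Draw $\nu$ independent vectors $\zeta\sim\mathcal N(0,\Sigma)$. For each, find a $v$ attaining $\|\zeta\|_{(k)}$. If one of these has $\|c_k(v)\|_2>1$, append it as $v_{k+1}$, increment $k$, and return to step 2.
4. **Measurement.** Compute $\nu$ averages of $(Y_1,\dots,Y_k)$, each over $n'$ fresh trajectories. Let $\bar Y$ be one that is within $2\xi$ in $\|\cdot\|_{(k)}$ of more than half of them, or any one if none qualifies.
5. **Output.** Return $w_{t+1}=\Lambda_k^{-1}\sum_{j\le k}v_j\big(V(\theta_t+v_j)-V(\theta_t)+\bar Y_j\big)$.

The dyadic intervals let the design grow adaptively without paying for a full new sample at each addition.

## 5 Theoretical Analysis

### 5.1 Definition

**Definition 1** (Branching program). A branching program of length $L$ has $L$ layers of nodes, followed by sinks labeled $0$ or $1$. Each node reads one input bit and has one edge to the next layer for each value of that bit. The output is the label reached from the start node. The width is the largest size of a layer.

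### 5.2 Assumptions

Only the lower bound uses an assumption.

**Assumption 1** (Pseudorandom functions). There are a polynomial $L=L(\lambda)\ge\lambda$, a polynomial-time sampler of keys $\kappa\in\{0,1\}^L$, and functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ with two properties.

1. Given $x$, one can construct in polynomial time a branching program of length $L$ and width at most $L$ that maps $\kappa$ to $F_\kappa(x)$.
2. For large $\lambda$, no randomized oracle circuit of size $s(\lambda)$ distinguishes $F_\kappa$ from a uniformly random function with advantage $1/100$.

The *standard form* requires property 2 for every polynomial $s$. The *subexponential form* requires it for $s(\lambda)=2^{\lambda^\alpha}$, for some $\alpha\in(0,1]$.

By Barrington (1989), any pseudorandom function in $\mathsf{NC}^1$ suffices. Such functions follow from the hardness of factoring or of the decisional Diffie–Hellman problem (Naor and Reingold, 2004), or of ring learning with errors (Banerjee et al., 2012).

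### 5.3 Theorems

We first record the statistical benchmark, which follows from the standard mixture argument of Yang and Barron (1999).

**Theorem 1** (Statistical rate). *There is a passive learner, with no limit on its running time, such that for every MDP and every $\theta^*\in\Theta$,*
$$\mathbb E\,\mathrm{KL}(\mathbb P_{\theta^*}\|\widehat{\mathbb P})\le\frac{1+d\log(1+4Bn)}n.$$

The proof is in Supplementary C. Our main result is that efficient learners lose a factor of about $B$.

**Theorem 2** (Computational lower bound). *Let $N=d\beta H$. Under the standard form of Assumption 1, let $\omega=N^\eta$ for any fixed $\eta>0$. Under the subexponential form, let $\omega=(\log N)^c$ for a sufficiently large constant $c$.*

*For large $N$ and $\min\{d,H\}\ge\omega$, there are an MDP with at most $d$ features, three actions and one layer of random transitions, and a distribution of $\theta^*\in\Theta$, with the following properties. Fix an efficient learner and a constant $C$, and let $N$ be large enough in terms of them.*

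*(a) If the learner is interactive, then for every $n\le N^C$,*
$$\mathbb E\,\mathrm{Hel}^2(\mathbb P_{\theta^*},\widehat{\mathbb P})\ge\frac1{10}\min\Big\{1,\frac{dB}{\omega n}\Big\}.$$
*(b) If the learner is restarting and $n\le dB/\omega$, then $\mathbb E\,\mathrm{Hel}^2(\mathbb P_{\theta^*},\widehat{\mathbb P})\ge1/10$.*

**Proof sketch.** The reward parameter contains a key $\kappa$. At a starting state $x$, the expert chooses between a fixed payment and a gamble. The gamble leads to a random one of $J$ copies of the branching program for $F_\kappa(x)$. In one secret copy the expert profits from running the program on the true key. In every other copy it leaves at once.

A horizon of $H$ allows a prize large enough to offset the probability $1/J$, for $J$ nearly as large as $B$. The expert's first move then equals $F_\kappa(x)$. Until the learner visits the secret copy, it sees only pseudorandom bits. Independent keys supply the factor $d$, and geometrically decreasing starting probabilities cover all sample sizes. The full proof is in Supplementary D.

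**Remark.** The proof bounds the probability of a wrong first move. It therefore also bounds the regret relative to the expert on a task with total reward in $[0,1]$, which is the horizon-free regime of Foster et al. (2024). The single random layer is essential, since without it the log-likelihood is concave.

**Theorem 3** (Matching upper bound). *For every MDP and every $\theta^*\in\Theta$, Algorithm 1 uses*
$$\mathcal O\Big(\frac{dB}{\varepsilon}\log^5\frac{2dB}{\varepsilon\delta}\Big)$$
*passive demonstrations and polynomial time. With probability at least $1-\delta$, it returns $\theta_T\in\Theta$ with $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta_T})\le\varepsilon$.*

The proof is in Supplementary E. As is customary, we count real arithmetic operations and treat convex programs as solved exactly. One backward pass evaluates $V$ and $\nabla V$, so the ellipsoid method solves each of these programs in time polynomial in the input size and the number of accuracy bits.

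Since $f\le4B$, taking $\delta=\varepsilon/(4B)$ in Theorem 3 gives expected KL error at most $2\varepsilon$. This yields the following.

**Corollary 1.** *Assume the subexponential form of Assumption 1, $\min\{d,H\}\ge(\log N)^c$ and $n\le N^C$. Up to factors polylogarithmic in $N$, the best worst-case $\mathrm{Hel}^2$ risk of an efficient passive or interactive learner is*
$$\min\{1,\ d\beta H/n\}.$$
*Without a time limit the risk is $\mathcal O(d\log N/n)$.*

## 6 Conclusions

Under Assumption 1, no algorithm for entropy-regularized IRL with stochastic dynamics is both efficient and minimax optimal. The price of efficiency is the horizon times the inverse temperature, and interaction does not remove it. Our hard environments are built for the purpose. It remains to identify natural conditions on the dynamics, weaker than determinism, under which the horizon-free rate is tractable.

# Supplementary Material

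## A Auxiliary Lemmas

**Lemma 1** (Likelihood identity). *Let $\Psi(s)$ be $\beta$ times the expert's expected sum of features from $s$ onward. For $\theta\in\Theta$, the KL divergence between the continuations from $s$ under $\pi_{\theta^*}$ and $\pi_\theta$ is*
$$K_\theta(s)=V_\theta(s)-V_{\theta^*}(s)-\langle\theta-\theta^*,\Psi(s)\rangle\in[0,4B].$$
*In particular, (1) holds and $f$ is convex.*

The next lemma shows that log-likelihood ratios fluctuate on the scale $B$, although the deterministic bound on them is $4BH$.

**Lemma 2.** *For $\theta\in\Theta$, let $X_\theta=\ell(\theta^*;\tau)-\ell(\theta;\tau)$. Then $\mathbb EX_\theta^2\le28Bf(\theta)$, and $\Pr(|X_\theta|>y)\le3e^{-y/(32B)}$ for all $y\ge0$.*

**Lemma 3** (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1). *Let $\bar M$ be the average of $m$ i.i.d. positive semidefinite $k\times k$ matrices with mean $\mathrm{Id}$ and norm at most $\rho$. Then $\frac12\mathrm{Id}\preceq\bar M\preceq2\,\mathrm{Id}$ with probability at least $1-2ke^{-m/(8\rho)}$, and $\mathbb E\lambda_{\max}(\bar M)\le e-1+\rho\log(k)/m$.*

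**Lemma 4.** *If $\zeta$ is a centered Gaussian vector, $\|\cdot\|$ is a seminorm, and $\Pr(\|\zeta\|\le\gamma)\ge1/2$, then $\mathbb E\|\zeta\|\le3\gamma$.*

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

We have $\log(|\mathcal A|\pi_\theta(a|s))=\beta r_\theta(s,a)+\mathbb E[V_\theta(s')|s,a]-V_\theta(s)$. Sum this along an expert trajectory from $s$ and take expectations. The values telescope, leaving $\langle\theta,\Psi(s)\rangle-V_\theta(s)$. Subtracting from the same expression at $\theta^*$ gives the identity. The upper bound holds because $|V_\theta(s)|$ and $|\langle\theta,\Psi(s)\rangle|$ are at most $B$ on $\Theta$. ∎

### B.2 Proof of Lemma 2

Let $x_h=\log\frac{\pi_{\theta^*}(a_h|s_h)}{\pi_\theta(a_h|s_h)}$, so $|x_h|\le4B$. Let $u_h=\mathbb E[x_h|s_h]\ge0$ and $U=\sum_hu_h$. For $x\le4B$ we have $e^{-x}-1+x\ge x^2/(2+4B)$. Since $\mathbb E[e^{-x_h}|s_h]=1$ and $B\ge1$,
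$$\mathbb E[x_h^2|s_h]\le6Bu_h.\tag{3}$$
Thus the martingale sum $X_\theta-U$ has second moment at most $6Bf(\theta)$.

We bound $U$ by Khasminskii's argument. For an integer $j\ge1$,
$$U^j\le j!\sum_{h_1\le\dots\le h_j}u_{h_1}\cdots u_{h_j}.$$
By Lemma 1, $\mathbb E[\sum_{h'\ge h}u_{h'}|s_h]\le4B$. Summing out the last index repeatedly gives $\mathbb EU^j\le j!(4B)^{j-1}f(\theta)$. Hence $\mathbb EU^2\le8Bf(\theta)$ and $\mathbb Ee^{U/(8B)}\le2$. The first claim follows from $X_\theta^2\le2(X_\theta-U)^2+2U^2$.

Let $a=1/(16B)$. By (3) and $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E[e^{ax_h}|s_h]\le e^{2au_h}$. So $\mathbb Ee^{aX_\theta-2aU}\le1$, and Cauchy–Schwarz gives $\mathbb Ee^{aX_\theta/2}\le\sqrt2$. Also $\mathbb Ee^{-X_\theta}=1$. Markov's inequality on each tail gives the second claim. ∎

### B.3 Proof of Lemma 4

Write the seminorm as a supremum of absolute values of linear functionals. Each functional of $\zeta$ lies in $[-\gamma,\gamma]$ with probability at least $1/2$, so its standard deviation is at most $2\gamma$. By the Gaussian Poincaré inequality, $\|\zeta\|$ also has standard deviation at most $2\gamma$. It has a median at most $\gamma$, and a mean is within one standard deviation of any median. ∎

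## C Statistical Rate

**Proof of Theorem 1.** The set $\Theta$ is the unit ball of the norm $\|\theta\|=\max_{s,a}|r_\theta(s,a)|$. Both $V$ and $\langle\cdot,w^*\rangle$ are $B$-Lipschitz in this norm, so (1) gives $f(\theta)\le2B\|\theta-\theta^*\|$. Take a $1/(2Bn)$-net of $\Theta$ with $M\le(1+4Bn)^d$ points. It contains a point $\theta'$ with $f(\theta')\le1/n$.

Put the uniform prior on the net, and let $\widehat{\mathbb P}_k$ be the posterior mixture of the $\mathbb P_\theta$ after $k$ trajectories. It is realized by drawing $\theta$ from the posterior at the start of an episode. By the chain rule,
$$\sum_{k=0}^{n-1}\mathbb E\,\mathrm{KL}(\mathbb P_{\theta^*}\|\widehat{\mathbb P}_k)=\mathrm{KL}\Big(\mathbb P_{\theta^*}^{\otimes n}\,\Big\|\,\frac1M\sum_\theta\mathbb P_\theta^{\otimes n}\Big)\le\log M+nf(\theta').$$
Output $\widehat{\mathbb P}_k$ for a uniformly random $k$. ∎

## D Computational Lower Bound

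### D.1 Parameters

Under the subexponential form, let $\lambda=\lceil(\log_2N)^{2/\alpha}\rceil$. Under the standard form, let $\lambda=\lceil N^{\eta'}\rceil$ for a sufficiently small $\eta'>0$. In both cases, for large $N$,
$$L\ge\lambda\ge(\log_2N)^2,\qquad10^8L^5\le\omega,$$
and security holds against circuits of any fixed polynomial size in $N$.

Let $J$ be the largest power of two not exceeding $B/(192L^3)$. Let $G=\lfloor(d-1)/(2L^2)\rfloor$ and $W=6LJ$. Since $\min\{d,H\}\ge\omega$, we have $J\ge B/(384L^3)$ and $G\ge d/(8L^2)$. Therefore
$$GJ\ge10^4\,dB/\omega.\tag{4}$$
Let $\mathcal X=\{0,1\}^{\log_2J}$, embedded in $\{0,1\}^\lambda$ by padding with zeros.

### D.2 The Hard MDP

There are $L$ *levels*, each with $G$ *blocks*. Block $g$ has an independent key $\kappa^g$ and an independent uniform address $z^g\in\mathcal X$. The parameter $\theta^*$ consists of the constant $1$ and the bits of all keys and addresses. Its dimension is at most $1+2L^2G\le d$.

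We first describe an MDP of horizon $L+1$ through its *payoffs* $\beta r$. The actions are $0$, $1$ and $\mathsf{exit}$. Each layer has an idle state, where all actions pay zero and lead to the next idle state.

**Questions.** The first layer contains a state $(g,x)$ for each block $g$ and each $x\in\mathcal X$. The initial distribution spreads mass $2^{-i}$ uniformly over the questions of level $i$, for $i=1,\dots,L$. The remaining mass is on the idle state. At a question, actions $0$ and $\mathsf{exit}$ pay $9L$ and lead to the idle state. Action $1$, the *gamble*, pays zero and leads to the start of copy $(g,x,z)$ for a uniformly random $z\in\mathcal X$.

**Copies.** The states of copy $(g,x,z)$ are the nodes of the branching program for $\kappa\mapsto F_\kappa(x)$. Consider a node that reads bit $j$. Action $\mathsf{exit}$ pays zero and leads to the idle state. Action $a\in\{0,1\}$ follows the edge labeled $a$ and pays
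$$-3W\big(\mathbf 1\{a\ne\kappa^g_j\}+\mathrm{dist}(z,z^g)\big),$$
where $\mathrm{dist}$ is Hamming distance. If the edge enters a sink labeled $o$, it also pays $W(1+o)$. A copy is *active* if $z=z^g$.

The transitions do not depend on $\theta^*$. Every payoff is an affine function of the secret bits, with known coefficients, and hence a linear function of $\theta^*$. These coefficients define the features. Every payoff has absolute value at most $3W(1+L)+2W\le48L^2J$.

**Stretching to horizon $H$.** Let $m=\lfloor H/(L+1)\rfloor\ge H/(4L)$. Follow each state-action pair by its own chain of $m-1$ states, at which all actions have the same effect. Split its payoff into $m$ equal installments and make its original transition at the end of the chain. Pad with idle layers up to horizon $H$.

At a state where all actions have the same effect, $V=Q$ and the policy is uniform. So the values and policies at the original states do not change. Each reward is now at most $48L^2J/(\beta m)\le192L^3J/B\le1$ in absolute value, so $\theta^*\in\Theta$. Only one layer has random transitions, and the tables have size polynomial in $N$.

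### D.3 Behavior of the Expert

Define the *ideal expert* as follows.

- At question $(g,x)$, it gambles if $F_{\kappa^g}(x)=1$. Otherwise it is uniform on $\{0,\mathsf{exit}\}$.
- At a node of an active copy, it plays the key bit that the node reads.
- At a node of an inactive copy, it exits.
- At idle and chain states, it is uniform.

**Lemma 5.** *At every state, $\pi_{\theta^*}$ is within total variation distance $2e^{-L}$ of the ideal expert.*

*Proof.* It suffices to consider the short MDP. Let $Q^\circ$ be its unregularized optimal action value.

In an active copy, following the key to a sink labeled $o$ earns $W(1+o)\ge W$. Exiting earns zero. A path that plays a wrong bit earns at most $2W-3W=-W$. So the key bit is optimal by a margin of at least $W$, and the start node has value $W(1+F_{\kappa^g}(x))$.

In an inactive copy, a path that begins with $0$ or $1$ earns at most $-W$. So exiting is optimal by a margin of at least $W$, and every node has value zero.

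The gamble therefore has value $W(1+F_{\kappa^g}(x))/J\in\{6L,12L\}$, against $9L$ for the other two actions. At every question and node, the ideal actions thus lead the others in $Q^\circ$ by at least $3L$.

Since $\max_aQ-\log3\le V\le\max_aQ$, induction gives $Q^\circ-L\log3\le Q_{\theta^*}\le Q^\circ$. The ideal actions therefore lead in $Q_{\theta^*}$ by at least $L$, and each other action has probability at most $e^{-L}$. When there are two ideal actions, their soft values are equal. ∎

### D.4 Proof of Theorem 2

For (a), let $q=2^{-i}$ be the largest value with $i\ge1$ and $qn\le dB/\omega$. Then $q\ge\frac12\min\{1,dB/(\omega n)\}$, and $i\le L$ for large $N$. For (b), let $i=1$ and $q=1/2$.

Draw a uniform question $(g,x)$ of level $i$, independently of everything else. Run the learner, and then run its policy once at $(g,x)$. Call the result *correct* if the policy gambles exactly when $F_{\kappa^g}(x)=1$. We show that
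$$\Pr(\text{correct})\le0.55.\tag{5}$$
We change the experiment four times, losing at most $0.01$ each time.

**Step 1: Limit the visits.** Abort, and count the result as incorrect, just before the number of episodes starting in block $g$ would exceed $J/100$. Since $g$ is independent of the learner's run, this number has expectation at most $qn/G$ in case (a) and at most $n/G$ in case (b). By (4), both are at most $J/10^4$. Markov's inequality bounds the probability of aborting by $0.01$.

**Step 2: Idealize the expert.** Replace the expert by the ideal expert, and implement all sampling with polynomially many random bits. The learner sees at most $nH$ expert actions. By Lemma 5, the experiment changes in total variation by at most $2nHe^{-L}$ plus a negligible rounding error. This is below $0.01$ for large $N$.

**Step 3: Remove the active copies.** Make the expert exit at every node of every copy in block $g$. The experiments before and after this change agree until an episode visits a copy of block $g$ with index $z^g$. The new experiment does not use $z^g$. An episode can visit block $g$ only by starting in it, and it visits at most one copy. Hence at most $J/100$ indices are visited, and $z^g$ is among them with probability at most $0.01$.

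**Step 4: Remove the key.** The experiment now uses $\kappa^g$ only through values of $F_{\kappa^g}$, to answer questions and to check the final move. It is a randomized oracle circuit of size polynomial in $N$, which samples the other blocks' secrets itself. By Assumption 1, replacing $F_{\kappa^g}$ by a uniformly random function changes the probability of a correct result by at most $0.01$.

In the final experiment the learner visits at most $J/100$ questions of block $g$, and its run is independent of $x$. If $(g,x)$ was not visited, its answer is an independent fair bit. The result is thus correct with probability at most $0.51$, which proves (5).

Let $e(s)$ and $e^*(s)$ be the probabilities that the learned policy and the true expert make the wrong gambling decision at question $s$. Lemma 5 gives $e^*(s)\le2e^{-L}$. Apply data processing to the initial state and this decision, and use $(\sqrt a-\sqrt b)^2\ge a/2-b$. Summing over the questions $s$ of level $i$,
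$$\mathbb E\,\mathrm{Hel}^2(\mathbb P_{\theta^*},\widehat{\mathbb P})\ge\mathbb E\sum_s\mu_0(s)\Big(\sqrt{e(s)}-\sqrt{e^*(s)}\Big)^2\ge q\Big(\frac{0.45}2-2e^{-L}\Big)\ge\frac q5.$$
Both claims follow. ∎

## E Convergence of the Reward Estimate

### E.1 Analysis of Algorithm 2

**Lemma 6.** *Algorithm 2 always stops with $k<D$. Suppose that $f(\theta_t)\le\varepsilon_t$ and that $f(\theta_t+v)\le7\varepsilon_t$ for all $v\in C_t$. Then, conditionally on the earlier phases, with probability at least $1-\delta/T$,*
$$\max_{v\in C_t}|\langle v,w_{t+1}-w^*\rangle|\le\varepsilon_t/8.$$

*Proof.* **Termination.** Use $v_1,\dots,v_d$ as a basis. Then $\Lambda_d=\mathrm{Id}$, and every $v\in C_t$ has squared length at most $4d$. By the AM–GM inequality, $\det\Lambda_k\le(4k)^d$. Each appended point multiplies the determinant by $1+\|c_k(v)\|_2^2>2$. So $k\le d\log_2(8k)$ throughout, and this inequality fails at $k=D$.

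**Moments and clipping.** Before clipping, the $j$th measurement is $X_{\theta_t}-X_{\theta_t+v_j}$. By Lemma 2, its second moment is at most $56B(\varepsilon_t+7\varepsilon_t)=\sigma^2$, and its absolute value exceeds $y$ with probability at most $6e^{-y/(64B)}$. Hence $\mathbb EY_j^2\le\sigma^2$, and clipping changes its mean by at most
$$384Be^{-R/(64B)}\le\frac{\varepsilon_t}{32D}.$$
The least-norm property gives $\|c_k(v)\|_2\le2\sqrt d$ on $C_t$, so $\|c_k(v)\|_1\le2D$. Write $Y=(Y_1,\dots,Y_k)$. By (2) and step 5,
$$\max_{v\in C_t}|\langle v,w_{t+1}-w^*\rangle|\le\|\bar Y-\mathbb EY\|_{(k)}+\frac{\varepsilon_t}{16}.\tag{6}$$

**The matrix $\Sigma$ dominates the noise.** Let $\Gamma_I=\mathbb E[Y_IY_I^\top]+\sigma^2\mathrm{Id}$, with the design points held fixed. The points indexed by $I$ are determined before the trajectories for $\Sigma_I$ are drawn. Apply Lemma 3 to
$$\Gamma_I^{-1/2}(Y_IY_I^\top+\sigma^2\mathrm{Id})\Gamma_I^{-1/2}.\tag{7}$$
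Since $R\ge\sigma$, this matrix has norm at most $2|I|R^2/\sigma^2$. The choice of $b$ gives $\frac12\Gamma_I\preceq\Sigma_I\preceq2\Gamma_I$ with probability at least $1-\delta'$. There are at most $2D$ dyadic intervals, so this holds for all that are used, except with probability $2D\delta'$.

A positive semidefinite matrix with at most $p$ diagonal blocks is dominated by $p$ times its block diagonal part. On this event, at every step and with $\Gamma=\Gamma_{\{1,\dots,k\}}$,
$$\Gamma\preceq2p\,\Sigma,\qquad\operatorname{tr}\Sigma\le4D\sigma^2.\tag{8}$$

**The random test.** Let $\gamma=4\sigma\sqrt D$ and $\zeta\sim\mathcal N(0,\Sigma)$. When (8) holds, Markov's inequality gives $\Pr(\|\zeta\|_2>\gamma)\le1/4$.

Suppose that $\Pr(\|\zeta\|_{(k)}>\gamma)>1/2$ at some step. Then each draw satisfies $\|\zeta\|_{(k)}>\gamma\ge\|\zeta\|_2$ with probability at least $1/4$. By Cauchy–Schwarz, the maximizer for such a draw has $\|c_k(v)\|_2>1$. The algorithm therefore stops at this step with probability at most $(3/4)^\nu\le\delta'$.

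There are at most $D$ steps. Except with a further probability $D\delta'$, the final design thus satisfies $\Pr(\|\zeta\|_{(k)}\le\gamma)\ge1/2$. Lemma 4 then gives
$$\mathbb E\|\zeta\|_{(k)}\le12\sigma\sqrt D.\tag{9}$$

**Measurement.** Condition on a final design satisfying (8) and (9). Consider one batch $Y^1,\dots,Y^{n'}$, and let $g_1,\dots,g_{n'}$ be independent standard Gaussians. By symmetrization and $\mathbb E|g_i|=\sqrt{2/\pi}$,
$$\mathbb E\Big\|\frac1{n'}\sum_iY^i-\mathbb EY\Big\|_{(k)}\le\sqrt{2\pi}\ \mathbb E\Big\|\frac1{n'}\sum_ig_iY^i\Big\|_{(k)}.$$
Let $\chi$ be the largest eigenvalue of the batch average of (7) for $I=\{1,\dots,k\}$. Since $n'\ge Db$, Lemma 3 gives $\mathbb E\chi\le2$. Given the batch, the vector on the right is Gaussian with covariance at most $\chi\Gamma/n'\preceq2p\chi\Sigma/n'$. The expected seminorm of a centered Gaussian is monotone in its covariance, by Jensen's inequality. By (9), the right side is therefore at most
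$$\sqrt{2\pi}\,\sqrt{4p/n'}\cdot12\sigma\sqrt D\le61\sigma\sqrt{pD/n'}\le\xi/4.$$
So each batch average is within $\xi$ of $\mathbb EY$ with probability at least $3/4$.

We finish with the median argument of Nemirovski and Yudin (1983). By Hoeffding's inequality, more than half of the averages are within $\xi$ of $\mathbb EY$, except with probability $e^{-\nu/8}\le\delta'$. In that case each of them qualifies in step 4, and any qualifying average is within $2\xi$ of one of them. Hence $\|\bar Y-\mathbb EY\|_{(k)}\le3\xi=\varepsilon_t/16$.

Substituting in (6) proves the bound. The failure probability is at most $(3D+1)\delta'\le\delta/T$. ∎

### E.2 Proof of Theorem 3

We show by induction that, except with probability $t\delta/T$,
$$|\langle\theta-\theta^*,w_t-w^*\rangle|\le\frac{f(\theta)+\varepsilon_t}2\quad\text{for all }\theta\in\Theta.\tag{10}$$
For $t=0$, the left side is at most $2B=\varepsilon_0/2$.

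Assume (10), and let $\widetilde f(\theta)=\widehat f_t(\theta)-\widehat f_t(\theta^*)$. By (1), $\widetilde f(\theta)=f(\theta)-\langle\theta-\theta^*,w_t-w^*\rangle$. So on $\Theta$,
$$\frac{f-\varepsilon_t}2\le\widetilde f\le\frac{3f+\varepsilon_t}2.$$
The minimum $\widetilde f(\theta_t)$ lies in $[-\varepsilon_t/2,0]$. It follows that $f(\theta_t)\le\varepsilon_t$ and
$$\{\theta\in\Theta:f(\theta)\le\varepsilon_t\}\subseteq\theta_t+C_t\subseteq\{\theta\in\Theta:f(\theta)\le7\varepsilon_t\}.$$
Lemma 6 therefore applies. Suppose that its conclusion holds, and consider two cases.

If $f(\theta)\le\varepsilon_t$, then both $\theta$ and $\theta^*$ lie in $\theta_t+C_t$. Hence
$$|\langle\theta-\theta^*,w_{t+1}-w^*\rangle|\le\varepsilon_t/4=\varepsilon_{t+1}/2.$$
If $f(\theta)>\varepsilon_t$, let $\theta'=\theta^*+\frac{\varepsilon_t}{f(\theta)}(\theta-\theta^*)$. Convexity and $f(\theta^*)=0$ give $f(\theta')\le\varepsilon_t$. Applying the first case to $\theta'$ and rescaling gives $|\langle\theta-\theta^*,w_{t+1}-w^*\rangle|\le f(\theta)/4$.

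This proves (10) for $t+1$. At $t=T$ we obtain $f(\theta_T)\le\varepsilon_T\le\varepsilon$ with probability at least $1-\delta$.

**Demonstrations.** The dyadic intervals in $\{1,\dots,D\}$ have total length at most $pD$. Phase $t$ therefore uses at most
$$pDb+\nu n'=\mathcal O\Big(\frac{dB}{\varepsilon_t}\log^5\frac{2dB}{\varepsilon\delta}\Big)$$
trajectories. Since $\sum_{t<T}1/\varepsilon_t\le2/\varepsilon$, the total is as claimed.

**Running time.** The set $C_t$ is compact and convex with nonempty interior. Step 1 of Algorithm 2 computes a 2-approximate barycentric spanner, which takes $\mathcal O(d^2\log(2d))$ linear optimizations over $C_t$ (Awerbuch and Kleinberg, 2008). Each evaluation of $\|\cdot\|_{(k)}$ takes two more, and a phase needs at most $D\nu+\nu^2$ evaluations. The remaining work consists of one convex minimization per phase, backward passes and linear algebra. ∎
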